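\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N\mkern-2mu N}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\He}{\mathrm{He}}

\title[The size of distributionally robust neural networks]{The size of distributionally robust neural networks in high dimension}
\author{Claude}
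\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
  We determine, up to a factor independent of $d$, how many parameters a ReLU network of fixed depth needs to approximate every $1$-Lipschitz function on $\R^d$ with accuracy $\epsilon$, uniformly over a law-invariant ambiguity set around the standard Gaussian measure. Let $\kappa$ be the worst-case expectation of $|x_1|$ and let $m<\kappa^2/\epsilon^2<m+1$. Then the answer is $d^m/\log d$ for $m\ge2$ and $d$ for $m=1$, and the sample complexity of robust learning is of order $d^m$. The result covers relative entropy balls as well as $L^p$- and Orlicz norms. It rests on a sharp extension of Gaussian concentration: every Lipschitz function concentrates $\sqrt{m+1}$ times better than the isoperimetric bound around a function of boundedly many polynomials of degree at most $m$. Two hidden layers suffice, whereas over entropy balls shallow networks and all linear methods need size $\exp(c\sqrt d)$.
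\end{abstract}

\maketitle

\section{Introduction}

Universal approximation theorems \cite{Cyb89,Hor91} guarantee that a given function is close to some neural network. For such a guarantee to be useful with high-dimensional data, two more things are needed. The network should be of moderate size, and it should remain accurate when the distribution of the data differs from the nominal one. The second requirement is commonly expressed through an ambiguity set of measures, a standard choice being a relative entropy ball around a Gaussian model, see \cite{HS01,KSW25}.

Each requirement has been studied on its own. Ceylan and Pr\"omel \cite{CP25} proved, by means of density theorems in Orlicz spaces, that the robust error $\sup_{\nu\in\cM}\|f-\eta\|_{L^1(\nu)}$ of a network $\eta$ can be made arbitrarily small whenever $\cM$ is weakly compact and $f$ is suitably integrable. Their main examples are Orlicz balls and entropy balls, and their theorem gives no bound on the size of $\eta$. For a single Gaussian or uniform measure and the $L^2$-norm, on the other hand, Lipschitz functions do not suffer from the curse of dimensionality at a fixed accuracy $\epsilon$. Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis \cite{HSSV21} showed that $d^{\Theta(1/\epsilon^2)}$ random features are necessary and sufficient. Bizeul and Klartag \cite{BK25} obtained bounds of the same form for the metric entropy and the sample complexity under the Gaussian measure. These works leave the constant in the exponent open, and they rely on orthogonal expansions. Such expansions are of no direct use under ambiguity: over an entropy ball, every polynomial of degree at least three has infinite robust error.

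This paper determines the price of robustness exactly. Let $\cM_d$ be an ambiguity set described by the law of the density with respect to the standard Gaussian measure $\gamma_d$, subject to the integrability condition of Definition~\ref{def: admissible}, and let $\kappa:=\sup_{\nu\in\cM_d}\int|x_1|\dd\nu$. For ReLU networks with any fixed number of at least two hidden layers, and every $\alpha>0$ with $\alpha\ne1$, we prove that
\begin{equation}\label{eq: staircase}
  \lim_{d\to\infty}\ \sup_{f\ 1\text{-Lipschitz}}\ \inf_{\operatorname{size}(\eta)\le d^\alpha}\ \sup_{\nu\in\cM_d}\|f-\eta\|_{L^1(\nu)}
  =\frac{\kappa}{\sqrt{\lfloor\alpha\rfloor+1}}.
\end{equation}
Thus the ambiguity set enters through a single number. For the entropy ball of radius $C$ one has $2C\le\kappa^2\le 2C+2\log2$, so that each unit of relative entropy raises the exponent of $d$ by about $2/\epsilon^2$.

The first contribution is a \emph{sharp size theorem} (Theorem~\ref{thm: main}), which implies \eqref{eq: staircase} and locates each jump of the error up to a constant factor in the size. Its main ingredient is a \emph{concentration inequality of higher order} (Theorem~\ref{thm: concentration}). Gaussian isoperimetry states that a $1$-Lipschitz function deviates from a constant by no more, in distribution, than a standard normal variable $Z$. We show that, up to an arbitrarily small probability, it deviates by no more than $Z/\sqrt{m+1}$ from a function of boundedly many polynomials of degree at most $m$. Compositions of this type serve as a modelling assumption in the theory of feature learning, see e.g.\ \cite{NDL23}. Here they turn out to be optimal approximants for the whole Lipschitz class. The proof combines isoperimetry with the decomposition of Gaussian polynomials due to De and Servedio \cite{DS14}, see also \cite{Kan17,HMP24,Jon26}.

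The second contribution is the \emph{sample complexity of distributionally robust learning} (Theorem~\ref{thm: learning}), which obeys the same law. As a complement, we show that the architecture cannot be simplified (Theorem~\ref{thm: shallow}): over an entropy ball of any positive radius, neither shallow networks nor linear methods of polynomial size can make the error small. In particular, \eqref{eq: staircase} is not explained by polynomial projection, which underlies the staircases known for linearized networks in $L^2$, see \cite{GMMM21}.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: size} contains the size theorem, the concentration inequality and their proofs. Robust learning is treated in Section~\ref{sec: learning}, and shallow networks and linear methods in Section~\ref{sec: shallow}. Appendix~\ref{sec: appendix} collects the Gaussian analysis used throughout.

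\section{The Size of Distributionally Robust Neural Networks}\label{sec: size}

We first introduce the networks and the ambiguity sets. We then state the main theorem and prove its two halves in separate subsections.

\subsection{Essentials on Neural Networks and Ambiguity Sets}

The Euclidean norm of a vector or tensor is written $\|\cdot\|$, and $\Lip_d$ is the set of $1$-Lipschitz functions $f\colon\R^d\to\R$. Functions on $\R^d$ are regarded as random variables under $\gamma_d$, with expectation $\E$ and $L^p$-norm $\|\cdot\|_p$. Expectations over auxiliary randomness carry a subscript. Throughout, $Z$ is a standard normal variable and
\begin{equation*}
  \tau(t):=\P(|Z|>t),\qquad [t]_T:=\max\{-T,\min\{t,T\}\},\qquad t\in\R.
\end{equation*}
The function $\tau$ is $1$-Lipschitz. The $k$-th Wiener chaos, that is, the span of the multivariate Hermite polynomials of total degree $k$, is denoted by $\cH_k\subset L^2(\gamma_d)$.

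Let $\varrho(t):=\max\{t,0\}$ act on each coordinate. A \emph{neural network of depth $L$} is a map
\begin{equation*}
  \eta=w_L\circ\varrho\circ w_{L-1}\circ\dots\circ\varrho\circ w_1\colon\R^d\to\R
\end{equation*}
with affine maps $w_l(x)=A_lx+b_l$. It has $L-1$ hidden layers, and its \emph{size} is the total number of non-zero entries of the $A_l$ and $b_l$. The set of networks of depth at most $L$ and size at most $W$ is denoted by $\cN_{d,L,W}$. The magnitude of the weights is not restricted.

Given a non-empty set $\mathcal D$ of probability distributions on $[0,\infty)$, we consider the \emph{law-invariant ambiguity sets} $\cM=(\cM_d)_{d\in\N}$ and the \emph{robust norm} defined by
\begin{equation*}
  \cM_d:=\Bigl\{\nu\ll\gamma_d:\ \text{the law of }\frac{\mathrm d\nu}{\mathrm d\gamma_d}\text{ under }\gamma_d\text{ lies in }\mathcal D\Bigr\},
  \qquad
  \|g\|_\cM:=\sup_{\nu\in\cM_d}\|g\|_{L^1(\nu)}.
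\end{equation*}
Since $\gamma_d$ has no atoms, the Hardy--Littlewood theorem \cite[Chapter~2, Section~2]{BS88} gives
\begin{equation*}
  \|g\|_\cM=\sup_{\lambda\in\mathcal D}\int_0^1q_{|g|}(u)\,q_\lambda(u)\dd u,
\end{equation*}
where $q$ stands for the quantile function. We use this formula to define $\|X\|_\cM$ for every random variable $X$. The functional is homogeneous and subadditive. It depends only on the law of $|X|$, and it is monotone with respect to stochastic domination of $|X|$.

\begin{definition}\label{def: admissible}
  We call $\cM$ \emph{admissible} if $\kappa:=\|Z\|_\cM>0$ and $\|Z\mathbf 1_{\{|Z|>T\}}\|_\cM\to0$ as $T\to\infty$.
\end{definition}

Admissibility implies that $\|\mathbf 1_A\|_\cM\to0$ as $\P(A)\to0$. Hence $\|1\|_\cM$ and $\kappa$ are finite and the densities are uniformly integrable, so that $\cM_d$ is relatively weakly compact in the sense of \cite{CP25}.

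\begin{example}\label{ex: sets}
  The families in (i) and (ii) are those of \cite[Example~3.2]{CP25}, with Gaussian reference measure. Write $D:=\mathrm d\nu/\mathrm d\gamma_d$ and let $C>0$.
  \begin{enumerate}
    \item[(i)] Let $(\phi,\psi)$ be complementary $N$-functions and impose $\E\psi(D)\le C$. Young's inequality gives $\|g\|_\cM\le(C+\E\phi(ag))/a$ for all $a>0$. Thus $\cM$ is admissible if $Z$ lies in the Orlicz heart of $\phi$, which is the integrability that \cite[Theorem~3.3]{CP25} requires of a linear target. For $C=1$, the robust norm is the Orlicz norm of $L^\phi(\gamma_d)$.
    \item[(ii)] The \emph{entropy ball} consists of the probability measures with $H(\nu\mid\gamma_d):=\E[D\log D]\le C$. The entropy inequality $\|g\|_\cM\le(C+\log\E e^{a|g|})/a$, $a>0$, shows that it is admissible and that $\kappa^2\le2C+2\log2$. Shifting $\gamma_d$ by $\sqrt{2C}e_1$ gives $\kappa^2\ge2C$.
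    \item[(iii)] For $1\le p<\infty$ with conjugate exponent $p'$, the constraint $\|D\|_{p'}\le1$ is admissible and gives $\|\cdot\|_\cM=\|\cdot\|_p$ and $\kappa=(\E|Z|^p)^{1/p}$.
  \end{enumerate}
\end{example}

From now on, $\cM$ is admissible. The next lemma turns estimates of distribution functions into estimates of robust norms.

\begin{lemma}\label{lem: comparison}
  For all $B,\epsilon>0$ there is a $\delta>0$ such that, for every random variable $0\le X\le B$:
  \begin{enumerate}
    \item[(i)] if $\E X\le\delta$, then $\|X\|_\cM\le\epsilon$;
    \item[(ii)] if $Y\ge0$ and $\P(X>t)\le\P(Y>t)+\delta$ for all $t\ge0$, then $\|X\|_\cM\le\|Y\|_\cM+\epsilon$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  In (i), we have $X\le\sqrt\delta+B\mathbf 1_A$ with $\P(A)\le\sqrt\delta$, and the claim follows from admissibility. In (ii), replace $X$ and $Y$ by their quantile functions. Then the sets $\{X>t\}$ and $\{Y>t\}$ are nested, so that $\E(X-Y)_+=\int_0^B\P(Y\le t<X)\dd t\le B\delta$. After decreasing $\delta$, we can apply (i) to $(X-Y)_+$.
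\end{proof}

\subsection{Main Theorem}

For $d\ge2$, set
\begin{equation*}
  s_1(d):=d\qquad\text{and}\qquad s_m(d):=\frac{d^m}{\log d}\quad\text{for }m\ge2.
\end{equation*}

\begin{theorem}[Size of Distributionally Robust Neural Networks]\label{thm: main}
  Let $\cM$ be admissible, $L\ge3$, $m\in\N=\{1,2,\dots\}$ and $\epsilon>0$. There are constants $c,K,d_0>0$, depending only on $\cM$, $L$, $m$ and $\epsilon$, such that the following holds for all $d\ge d_0$.
  \begin{enumerate}
    \item[(i)] If $\epsilon>\kappa/\sqrt{m+1}$, then for every $f\in\Lip_d$ there is an $\eta\in\cN_{d,3,Ks_m(d)}$ with
    \begin{equation*}
      \sup_{\nu\in\cM_d}\|f-\eta\|_{L^1(\nu)}\le\epsilon.
    \end{equation*}
    \item[(ii)] If $\epsilon<\kappa/\sqrt m$, then there is an $f\in\Lip_d$ such that every $\eta\in\cN_{d,L,cs_m(d)}$ satisfies
    \begin{equation*}
      \sup_{\nu\in\cM_d}\|f-\eta\|_{L^1(\nu)}>\epsilon.
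    \end{equation*}
  \end{enumerate}
  In particular, if $m<\kappa^2/\epsilon^2<m+1$, the minimal size that guarantees the accuracy $\epsilon$ for all $f\in\Lip_d$ is of exact order $s_m(d)$.
\end{theorem}

Part (i) is proved in Subsections~\ref{subsec: concentration} and~\ref{subsec: upper}, and part (ii) in Subsection~\ref{subsec: lower}. Formula \eqref{eq: staircase} follows for $\alpha>1$, since $s_m(d)=o(d^\alpha)$ and $d^\alpha=o(s_{m+1}(d))$ for $m=\lfloor\alpha\rfloor$. For $\alpha<1$, one combines (ii) for $m=1$ with the approximation of $f$ by its median, see \eqref{eq: isoperimetry}.

\begin{remark}
  The theorem concerns a fixed accuracy and a growing dimension, while the bounds of \cite{HSSV21,BK25} also allow $\epsilon$ to depend on $d$. The constant $K$ comes from a compactness argument and is not explicit, and we do not decide the borderline case $\kappa^2/\epsilon^2\in\N$. For the $L^2$-norm, the exponent in (i) follows from truncating the Hermite expansion. To our knowledge, the matching bound (ii) is new even in that case.
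\end{remark}

\subsection{Concentration around Functions of Few Polynomials}\label{subsec: concentration}

The following theorem extends the Gaussian isoperimetric bound \eqref{eq: isoperimetry}, which corresponds to $m=0$.

\begin{theorem}[Concentration of Higher Order]\label{thm: concentration}
  For all $m\in\N$ and $\delta>0$ there is an $r\in\N$ with the following property. For every $d\in\N$ and $f\in\Lip_d$, there are $Q^1,\dots,Q^r\in\cH_1\cup\dots\cup\cH_m$ with $\|Q^i\|_2\le1$ and a function $G\in\Lip_r$ such that
  \begin{equation*}
    \gamma_d\bigl(|f-G(Q^1,\dots,Q^r)|>t\bigr)\le\tau(\sqrt{m+1}\,t)+\delta\qquad\text{for all }t\in\R.
  \end{equation*}
\end{theorem}

The idea is to write $f$, approximately, as a function $F$ of polynomials that behave like independent Gaussian variables. In a variable of degree $k$, the function $F$ is forced to be $k^{-1/2}$-Lipschitz. Isoperimetry is then applied in the variables of degree greater than $m$.

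\begin{proof}
  Suppose that the claim fails for some $m$ and $\delta$. Then for every $n$ there is a function $f_n\in\Lip_{d_n}$ for which the conclusion fails with $r=n$, and hence with every smaller number of polynomials. We may assume that $\E f_n=0$, so that $\|f_n\|_2\le1$ by \eqref{eq: poincare}. All limits below are taken along a fixed free ultrafilter on $\N$. Choose $\beta>0$ with $\sqrt{m+1}(\sqrt\beta+\beta)+3\beta\le\delta$, and let $r$, $k_i$, $R$ and $Q_n=(Q_n^1,\dots,Q_n^r)$ be given by Proposition~\ref{prop: decomposition}.

  \emph{Step~1: The limit function.} By Proposition~\ref{prop: decomposition}~(iii), we have $|\lim\E[f_nh(Q_n)]|\le\|h\|_{L^2(\gamma_r)}$ for every continuous function $h$ of polynomial growth. Hence there is an $F\in L^2(\gamma_r)$ such that, for all such $h$,
  \begin{equation}\label{eq: F}
    \lim\E[f_nh(Q_n)]=\int Fh\dd\gamma_r.
  \end{equation}

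  \emph{Step~2: An improved Lipschitz bound.} Let $u\in\R^r$ be a unit vector and let $v\ge0$ be smooth with compact support in $\R^r$. Define a vector field on $\R^{d_n}$ by
  \begin{equation*}
    V_n:=v(Q_n)\sum_{i=1}^r\frac{u_i}{\sqrt{k_i}}\nabla Q_n^i.
  \end{equation*}
  By Proposition~\ref{prop: decomposition}~(ii), the squared length of the sum tends to $1$ in $L^2$, and so $\lim\E\|V_n\|=\int v\dd\gamma_r$. By \eqref{eq: ibp},
  \begin{equation*}
    \langle x,V_n\rangle-\operatorname{div}V_n
    =\sum_{i=1}^ru_i\Bigl(\sqrt{k_i}\,Q_n^iv(Q_n)-\frac1{\sqrt{k_i}}\sum_{j=1}^r\partial_jv(Q_n)\langle\nabla Q_n^i,\nabla Q_n^j\rangle\Bigr)
  \end{equation*}
  and $\E[f_n(\langle x,V_n\rangle-\operatorname{div}V_n)]=\E\langle\nabla f_n,V_n\rangle\le\E\|V_n\|$. Passing to the limit with Proposition~\ref{prop: decomposition}~(ii) and \eqref{eq: F}, we obtain
  \begin{equation*}
    \int F(z)\sum_{i=1}^ru_i\sqrt{k_i}\,\bigl(z_iv(z)-\partial_iv(z)\bigr)\dd\gamma_r(z)\le\int v\dd\gamma_r.
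  \end{equation*}
  If $p$ is the Lebesgue density of $\gamma_r$, then $(z_iv-\partial_iv)p=-\partial_i(vp)$. Therefore $\sum_iu_i\sqrt{k_i}\,\partial_iF\le1$ in the sense of distributions, for every unit vector $u$. It follows that $F$ has a version satisfying
  \begin{equation}\label{eq: anisotropic}
    |F(z)-F(y)|^2\le\sum_{i=1}^r\frac{(z_i-y_i)^2}{k_i},\qquad y,z\in\R^r.
  \end{equation}
  In particular, $h=F$ is allowed in \eqref{eq: F}. Expanding both squares gives
  \begin{equation}\label{eq: F close}
    \lim\|f_n-F(Q_n)\|_2^2=\lim\|f_n-R(Q_n)\|_2^2-\|F-R\|_{L^2(\gamma_r)}^2\le\beta^2.
  \end{equation}

  \emph{Step~3: Conditional isoperimetry.} Write $z=(z',z'')$, where $z'$ collects the coordinates with $k_i\le m$, and split $Q_n=(Q_n',Q_n'')$ accordingly. Let $G(z')$ be the smallest median of $F(z',\cdot)$ under the standard Gaussian measure, with $G:=F$ if $z''$ is empty. By \eqref{eq: anisotropic}, the function $G$ is $1$-Lipschitz and each $F(z',\cdot)$ is $(m+1)^{-1/2}$-Lipschitz. Hence \eqref{eq: isoperimetry} and Fubini's theorem yield
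  \begin{equation*}
    \gamma_r\bigl(|F(z)-G(z')|>t\bigr)\le\tau(\sqrt{m+1}\,t),\qquad t\in\R.
  \end{equation*}
  For all $n$ in some set of the ultrafilter, the law of $|F(Q_n)-G(Q_n')|$ is within L\'evy distance less than $\beta$ of the law of $|F(z)-G(z')|$, and $\gamma_{d_n}(|f_n-F(Q_n)|>\sqrt\beta)\le2\beta$ by \eqref{eq: F close}. For these $n$ and all $t$,
  \begin{equation*}
    \gamma_{d_n}\bigl(|f_n-G(Q_n')|>t\bigr)\le\tau\bigl(\sqrt{m+1}\,(t-\sqrt\beta-\beta)\bigr)+3\beta\le\tau(\sqrt{m+1}\,t)+\delta.
  \end{equation*}
  One of these $n$ exceeds $r$, which contradicts the choice of $f_n$.
\end{proof}

\begin{remark}
  The factor $\sqrt{m+1}$ is optimal for every $m$. With a larger factor, the proof in the next subsection would give an upper bound contradicting Theorem~\ref{thm: main}~(ii) for $m+1$.
\end{remark}

\subsection{Neural Networks with Two Hidden Layers}\label{subsec: upper}

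The first hidden layer will compute the polynomials $Q^i$, and the second one the function $G$. A polynomial of degree $k$ has about $d^k$ coefficients. To save a logarithm, we adapt Lupanov's decomposition of Boolean matrices \cite{Lup56} and combine it with the sampling argument of Maurey and Barron \cite{Bar93}. The map $I_k$ from tensors to $\cH_k$ is recalled in Appendix~\ref{sec: appendix}.

\begin{lemma}\label{lem: polynomials}
  For all $k\in\N$ and $\beta\in(0,1)$ there is a $K$ such that, for every $d\ge2$ and $Q\in\cH_k$ with $\|Q\|_2\le1$, some $\tilde Q\in\cN_{d,2,Ks_k(d)}$ satisfies $\|Q-\tilde Q\|_2\le\beta$.
\end{lemma}

\begin{proof}
  For $k=1$, take $\tilde Q=\varrho(Q)-\varrho(-Q)$. Let $k\ge2$ and write $Q=I_k(q)$ with $\|q\|\le1$. Implied constants depend only on $k$ and $\beta$.

  \emph{Step~1: A sparse decomposition.} Set $\theta:=\beta/(2\sqrt{k!})$ and $b:=\lceil\log d/(2\log(3/\theta))\rceil$. Split $\{1,\dots,d\}$ into at most $2d/b$ blocks $B$ with at most $b$ elements each. The unit sphere of $\R^B\subset\R^d$ has a $\theta$-net $\mathcal U_B$ with at most $(3/\theta)^b=O(\sqrt d)$ points. For $J\in\{1,\dots,d\}^{k-2}$, an index $i$ and a block $B$, consider the vector $y_{J,i,B}:=(q_{J,i,j})_{j\in B}$. We replace it by $\|y_{J,i,B}\|u(J,i,B)$, where $u(J,i,B)\in\mathcal U_B$ is within $\theta$ of its direction. This produces a tensor $q'$ with $\|q-q'\|\le\theta$, so that $\|Q-I_k(q')\|_2\le\beta/2$. Grouping equal net points, and writing $e_J$ for the coordinate tensors, we have
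  \begin{equation*}
    q'=\sum_{J,B}\sum_{u\in\mathcal U_B}e_J\otimes v_{J,B,u}\otimes u,
    \qquad v_{J,B,u}:=\sum_{i:\,u(J,i,B)=u}\|y_{J,i,B}\|e_i,
  \end{equation*}
  and $\sum\|v_{J,B,u}\|^2=\|q\|^2\le1$. The vectors $v_{J,B,u}$ have at most $2d^k/b$ non-zero entries altogether. There are $O(d^{k-1/2}/b)$ terms, and the remaining factors of each have at most $k+b$ non-zero entries. Hence all factors together have $O(s_k(d))$ non-zero entries.

  For unit vectors $u_1,\dots,u_k$, polarization gives
  \begin{equation*}
    I_k(u_1\otimes\dots\otimes u_k)=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,I_k\bigl((\sigma_1u_1+\dots+\sigma_ku_k)^{\otimes k}\bigr).
  \end{equation*}
  Consequently $I_k(q')=\sum_ja_j\He_k(\langle\omega_j,x\rangle)$, where $\sum_ja_j^2\le k^{2k}$ and the unit vectors $\omega_j$ have $O(s_k(d))$ non-zero entries in total.

  \emph{Step~2: Sampling.} Put $h:=\He_k$, let $\zeta$ be a standard exponential variable, and set
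  \begin{equation*}
    S(t):=h(0)+h'(0)\bigl(\varrho(t)-\varrho(-t)\bigr)+e^\zeta\bigl(h''(\zeta)\varrho(t-\zeta)+h''(-\zeta)\varrho(-t-\zeta)\bigr).
  \end{equation*}
  Taylor's formula gives $\E_\zeta S(t)=h(t)$. Moreover, $A:=\E_\zeta\|S-h\|^2_{L^2(\gamma_1)}$ is finite, because $\|\varrho(\cdot-\zeta)\|^2_{L^2(\gamma_1)}\le e^{-\zeta^2/2}$. Let $S_j$ be the average of $n$ copies of $S$, all copies being independent across and within the indices $j$, and let $\tilde Q:=\sum_ja_jS_j(\langle\omega_j,x\rangle)$. The summands of $\tilde Q-I_k(q')$ are independent and centred, so that $\E_\zeta\|\tilde Q-I_k(q')\|_2^2\le k^{2k}A/n$. For some $n=O(1)$, there is thus a realization with $\|\tilde Q-I_k(q')\|_2\le\beta/2$. Its size is $O(s_k(d))$.
\end{proof}

Since constants can be absorbed into the output bias, the next proposition implies Theorem~\ref{thm: main}~(i).

\begin{proposition}\label{prop: upper}
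  Let $m\in\N$ and $\epsilon>\kappa/\sqrt{m+1}$. There is a $K$ such that, for every $d\ge2$, one can find a set $\mathcal G_d\subset\cN_{d,3,Ks_m(d)}$ of at most $\exp(Kd^m)$ networks, each bounded by $K$ on $\R^d$, with
  \begin{equation*}
    \min_{\eta\in\mathcal G_d}\|f-\eta\|_\cM\le\epsilon\qquad\text{for all }f\in\Lip_d\text{ with }|\E f|\le1.
  \end{equation*}
\end{proposition}

\begin{proof}
  Let $2\epsilon':=\epsilon-\kappa/\sqrt{m+1}$. None of the constants chosen below depends on $d$ or $f$.

  \emph{Step~1: Truncation.} The variance of $f$ is at most $1$, so its median lies in $[-2,2]$. By \eqref{eq: isoperimetry}, $|f|$ is stochastically dominated by $|Z|+2$. By admissibility, there is a $T>0$ with $\|f-[f]_T\|_\cM\le\epsilon'$. We replace $f$ by $[f]_T$ and take $\delta$ from Lemma~\ref{lem: comparison} for $B=2T+1$ and $\epsilon'$. It then suffices to find a network with $|\eta|\le T+1$ and
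  \begin{equation}\label{eq: tail goal}
    \gamma_d(|f-\eta|>t)\le\tau(\sqrt{m+1}\,t)+\delta,\qquad t\ge0.
  \end{equation}

  \emph{Step~2: The second layer.} Apply Theorem~\ref{thm: concentration} with $\delta/2$ to obtain $r$, $G$ and $Q=(Q^1,\dots,Q^r)$. Replacing $G$ by $[G]_T$ does not increase $|f-G(Q)|$, so we assume that $|G|\le T$. Choose $\beta\in(0,1)$ with $2\beta(\sqrt{m+1}+1)\le\delta/2$, and set $\rho:=\sqrt{r/\beta}$, so that $\gamma_d(\|Q\|>\rho)\le\beta$. The function
  \begin{equation*}
    \tilde G(z):=G(z)\min\{1,(\rho+1-\|z\|)_+\}
  \end{equation*}
  is bounded by $T$, is $(T+1)$-Lipschitz, and vanishes for $\|z\|\ge\rho+1$. The functions with these three properties form a compact subset of $C_0(\R^r)$. Every function in $C_0(\R^r)$ is a uniform limit, on all of $\R^r$, of ReLU networks with one hidden layer \cite[Theorem~2.1]{Nul24}. Hence there is a fixed finite list of such networks, one of which, say $\eta_0$, satisfies $|\eta_0-\tilde G|\le\beta$ on $\R^r$.

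  \emph{Step~3: The first layer.} For $k\le m$, fix a $\beta'$-net of the unit ball of $\cH_k$ with at most $(3/\beta')^{d^m}$ points, and approximate each of its points within $\beta'$ by Lemma~\ref{lem: polynomials}. Among these networks, choose $\tilde Q^i$ with $\|Q^i-\tilde Q^i\|_2\le2\beta'$. If $\beta'$ is small enough, then $\gamma_d(\|Q-\tilde Q\|>\beta/(T+1))\le\beta$.

  Let $\eta:=\eta_0\circ\tilde Q$. Then $|\eta|\le T+1$ everywhere, and $|\eta-G(Q)|\le2\beta$ outside a set of measure $2\beta$. This gives \eqref{eq: tail goal}. Merging the output maps of the $\tilde Q^i$ with the input map of $\eta_0$ shows that $\eta$ has two hidden layers, the second of bounded width. Its size is therefore $O(s_m(d))$. Finally, there are $\exp(O(d^m))$ possible choices of $(\eta_0,\tilde Q)$.
\end{proof}

\subsection{Lower Bound for Neural Networks of Fixed Depth}\label{subsec: lower}

The hard targets are built from random multilinear polynomials, which are also the starting point of the entropy bound in \cite{BK25}. To obtain the exact exponent, we have to turn them into Lipschitz functions without losing a constant factor.

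\begin{proposition}\label{prop: lower}
  Let $m\in\N$ and $0<\epsilon<\kappa/\sqrt m$. There are $T,c>0$ such that, for all large $d$, there exists a random function $f\in\Lip_d$ with $|f|\le T$ and
  \begin{equation*}
    \P\bigl(\|f-g\|_\cM\le\epsilon\bigr)\le\exp(-cd^m)\qquad\text{for every Borel function }g\colon\R^d\to\R.
  \end{equation*}
\end{proposition}

\begin{proof}
  By admissibility, there are $\theta>m$ and $B>0$ with $\|\min\{|Z|/\sqrt\theta,B\}\|_\cM>\epsilon$. By Lemma~\ref{lem: comparison}~(ii), there is a $\delta\in(0,1)$ such that, for every random variable $Y$,
  \begin{equation}\label{eq: criterion}
    \P(|Y|>t)\ge\tau(\sqrt\theta\,t)-2\delta\ \text{ for all }t\ge0\qquad\Longrightarrow\qquad\|Y\|_\cM>\epsilon.
  \end{equation}
  Set $T:=2/\sqrt\delta$ and $N:=\binom dm$. With $x_S:=\prod_{i\in S}x_i$ and $\xi\sim\gamma_N$, define
  \begin{equation*}
    \Phi(x):=N^{-1/2}(x_S)_{|S|=m}\in\R^N,\qquad Q_\xi(x):=\langle\xi,\Phi(x)\rangle.
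  \end{equation*}
  For fixed $k$, the average $U_k:=\binom dk^{-1}\sum_{|S|=k}x_S^2$ has mean $1$ and variance $O(1/d)$, since only a fraction $O(1/d)$ of the pairs of index sets intersect. Note that $\|\Phi\|^2=U_m$.

  \emph{Step~1: Lipschitz modification.} Let $P_\xi:=\|\nabla Q_\xi\|^2-m$. For fixed $x$, the vector $\nabla Q_\xi(x)$ is centred Gaussian with covariances $\Sigma_{ij}=\langle\partial_i\Phi,\partial_j\Phi\rangle$. Therefore
  \begin{equation*}
    \E_\xi P_\xi^2=(\operatorname{tr}\Sigma-m)^2+2\sum_{i,j}\Sigma_{ij}^2.
  \end{equation*}
  We have $\operatorname{tr}\Sigma=mU_{m-1}$. Counting the sets $S$ that contain $i$ and $j$ gives $\|\Sigma_{ii}\|_2=O(d^{-1})$ and $\|\Sigma_{ij}\|_2=O(d^{-2})$ for $i\ne j$. Hence $\E_\xi\|P_\xi\|_2^2=O(1/d)$. Since $P_\xi$ has degree at most $2m$, iterating \eqref{eq: poincare} yields $\E\|\nabla^jP_\xi\|^2\le(2m)^j\|P_\xi\|_2^2$. By Taylor's formula,
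  \begin{equation*}
    P^*_\xi(x):=\max_{\|y-x\|\le2T}|P_\xi(y)|\le\sum_{j=0}^{2m}(2T)^j\|\nabla^jP_\xi(x)\|,
  \end{equation*}
  and so $P_\xi^*\to0$ in $L^2(\gamma_N\otimes\gamma_d)$.

  The function $h_\xi:=[Q_\xi/\sqrt\theta]_T$ is $1$-Lipschitz on the open set $A_\xi:=\{P^*_\xi<\theta-m\}$. Indeed, for two points at distance at most $2T$ we have $\|\nabla Q_\xi\|^2\le\theta$ on the segment between them, and for all other pairs we use $|h_\xi|\le T$. Thus
  \begin{equation*}
    f_\xi(x):=\min\Bigl\{T,\inf_{y\in A_\xi\cap\mathbb Q^d}\bigl(h_\xi(y)+\|x-y\|\bigr)\Bigr\}
  \end{equation*}
  is jointly measurable, belongs to $\Lip_d$, is bounded by $T$, and equals $h_\xi$ on $A_\xi$. As $\E_\xi\|Q_\xi\|_2^2=1$, the set where $f_\xi\ne Q_\xi/\sqrt\theta$ has $(\gamma_N\otimes\gamma_d)$-measure at most $T^{-2}+o(1)\le\delta/2$ for large $d$. By Markov's inequality, the event
  \begin{equation*}
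    \Omega:=\bigl\{\xi:\ \gamma_d(f_\xi\ne Q_\xi/\sqrt\theta)\le\delta\bigr\}
  \end{equation*}
  has probability at least $1/2$. We let $f$ be $f_\xi$, with $\xi$ conditioned on $\Omega$.

  \emph{Step~2: No fixed function predicts $Q_\xi$.} Fix $g$, put $\beta:=\delta/4$, and let $t$ be one of the finitely many multiples of $\beta$ in $[0,1/\beta+\beta]$. Choose a $\beta^{-1}$-Lipschitz function $\chi$ with $\mathbf 1_{\{|y|>t+\beta\}}\le\chi(y)\le\mathbf 1_{\{|y|>t\}}$, and set $J(\xi):=\E\chi(Q_\xi-g)$. For fixed $x$, the variable $Q_\xi(x)$ is centred normal with variance $U_m(x)$. Among intervals of a given length, the centred one has the largest Gaussian measure. Hence, for all large $d$ and uniformly in $g$,
  \begin{equation*}
    \E_\xi J\ge\E\,\tau\bigl((t+\beta)/\sqrt{U_m}\bigr)\ge\tau(t)-2\beta.
  \end{equation*}
  Since $\|Q_\xi-Q_{\xi'}\|_2=N^{-1/2}\|\xi-\xi'\|$, the function $J$ is $\beta^{-1}N^{-1/2}$-Lipschitz. By \eqref{eq: isoperimetry}, we have $J\ge\tau(t)-3\beta$ except with probability $\exp(-\beta^4N/2)$. Take the union bound over the grid, round a general $t\le1/\beta$ up to the grid, and use $\tau(t)\le\beta$ for $t>1/\beta$. We find that, except with probability $O(\exp(-\beta^4N/2))$,
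  \begin{equation*}
    \gamma_d(|Q_\xi-g|>t)\ge\tau(t)-\delta\qquad\text{for all }t\ge0.
  \end{equation*}

  Now apply this to $\sqrt\theta g$ in place of $g$. If $\xi\in\Omega$ is not exceptional, then $Y=f_\xi-g$ satisfies the hypothesis of \eqref{eq: criterion}. Conditioning on $\Omega$ at most doubles the exceptional probability, and $N\ge(d/m)^m$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}~(ii)]
  For $m=1$, take $f(x)=d^{-1/2}\sum_ix_i$. A network of size at most $cd$ depends on at most $cd$ coordinates. Conditionally on these, $f-\eta$ is normal with variance at least $1-c$. Hence $|f-\eta|$ stochastically dominates $\sqrt{1-c}\,|Z|$, and $\|f-\eta\|_\cM\ge\sqrt{1-c}\,\kappa>\epsilon$ for small $c$.

  Let $m\ge2$, choose $\epsilon<\epsilon'<\kappa/\sqrt m$, and let $T$, $c'$ and the random function $f$ be given by Proposition~\ref{prop: lower} for $\epsilon'$. Let $W:=\lfloor cs_m(d)\rfloor$ with $c\le1$. Implied constants below depend neither on $c$ nor on $d$. After deleting unused neurons, a network in $\cN_{d,L,W}$ has at most $W$ neurons in each hidden layer. Counting the positions of its non-zero parameters, we see that it belongs to one of $\exp(O(W\log d))$ architectures with $O(W)$ parameters.

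  A ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ by \cite{BHLM19}, and truncation does not increase the pseudo-dimension. A class of $[0,1]$-valued functions of pseudo-dimension $V$ has a $\beta$-net in $L^1(\gamma_d)$ with at most $e(V+1)(2e/\beta)^V$ elements \cite{Hau95}. By Lemma~\ref{lem: comparison}~(i), the set $\{[\eta]_T:\eta\in\cN_{d,L,W}\}$ thus has an $(\epsilon'-\epsilon)$-net for $\|\cdot\|_\cM$ of cardinality $\exp(O(W\log d))=\exp(O(cd^m))$.

  For small $c$, this is less than $\exp(c'd^m)$, so some realization of $f$ has distance greater than $\epsilon'$ from every point of the net. Since $|f-\eta|\ge|f-[\eta]_T|$, this realization has distance greater than $\epsilon$ from every network in $\cN_{d,L,W}$.
\end{proof}

\section{Distributionally Robust Learning}\label{sec: learning}

We now suppose that the target is only known through noisy data drawn from the nominal distribution, while the error is still measured under the worst distribution in $\cM_d$. Fix a known noise level $\sigma>0$ and consider the observations
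\begin{equation*}
  (X_j,Y_j),\qquad Y_j=f(X_j)+\sigma Z_j,\qquad j=1,\dots,n,
\end{equation*}
where all $X_j\sim\gamma_d$ and $Z_j\sim\gamma_1$ are independent. Let $n(d,\epsilon)$ be the smallest $n$ for which some estimator $\hat f$ satisfies $\P(\|f-\hat f\|_\cM\le\epsilon)\ge2/3$ for every $f\in\Lip_d$.

\begin{theorem}[Sample Complexity of Robust Learning]\label{thm: learning}
  Let $\cM$ be admissible, $m\in\N$ and $m<\kappa^2/\epsilon^2<m+1$. There are $c,K>0$, depending only on $\cM$, $\epsilon$ and $\sigma$, such that
  \begin{equation*}
    cd^m\le n(d,\epsilon)\le Kd^m\qquad\text{for all large }d.
  \end{equation*}
  The upper bound is attained by an estimator with values in $\cN_{d,3,Ks_m(d)}$.
\end{theorem}

\begin{proof}
  \emph{Step~1: Lower bound.} Draw $f$ as in Proposition~\ref{prop: lower}, and let $\P_1$ be the joint law of $f$ and the data. Let $\P_0$ be the joint law when the data are instead generated by the zero function, independently of $f$. Then $H(\P_1\mid\P_0)\le nT^2/(2\sigma^2)$. The event $A:=\{\|f-\hat f\|_\cM\le\epsilon\}$ satisfies $\P_0(A)\le\exp(-cd^m)$, as one sees by conditioning on the data. The data processing inequality gives
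  \begin{equation*}
    \P_1(A)\log\frac1{\P_0(A)}\le H(\P_1\mid\P_0)+\log2.
  \end{equation*}
  Hence $\P_1(A)\ge2/3$ forces $n$ to be at least a constant multiple of $d^m$.

  \emph{Step~2: Candidates.} By Chebyshev's inequality, the average of the first $\lceil6(1+\sigma^2)\rceil$ responses is within $1$ of $\E f$ with probability at least $5/6$. We subtract it from the remaining responses and add it to the final estimator. It thus suffices to succeed with probability $5/6$ when $|\E f|\le1$. Let $3\epsilon':=\epsilon-\kappa/\sqrt{m+1}$, and take $\mathcal G_d$ and $K$ from Proposition~\ref{prop: upper} for the accuracy $\epsilon-2\epsilon'$. It remains to estimate $\|f-\eta\|_\cM$ within $\epsilon'$ for all $\eta\in\mathcal G_d$ simultaneously, for then a minimizer of the estimates has error at most $\epsilon$.

  \emph{Step~3: Estimating robust norms.} Let $\Lambda$ be the set of laws of those real random variables $X$ for which $|X|$ is stochastically dominated by $|Z|+K+2$. It is compact in the L\'evy metric, does not depend on $d$, and contains the law $\lambda_\eta$ of $f-\eta$ for every $\eta\in\mathcal G_d$. The robust norm is continuous on $\Lambda$. Indeed, $\|X-[X]_B\|_\cM\to0$ uniformly on $\Lambda$ as $B\to\infty$, and for the truncated variables one applies Lemma~\ref{lem: comparison}~(i) to the difference of the quantile functions.

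  Write $\tilde\lambda$ for the convolution of $\lambda$ with the law of $\sigma Z$. The map $\lambda\mapsto\tilde\lambda$ is continuous and injective. By compactness, there is a $\beta>0$ such that the robust norms of $\lambda,\lambda'\in\Lambda$ differ by at most $\epsilon'$ whenever $\tilde\lambda$ and $\tilde\lambda'$ are within L\'evy distance $3\beta$. Fix a finite set $\Lambda_0\subset\Lambda$ whose image is a $\beta$-net of the image of $\Lambda$.

  The residuals $Y_j-\eta(X_j)$ are independent with law $\tilde\lambda_\eta$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90}, the empirical law of $n$ of them is within $\beta$ of $\tilde\lambda_\eta$ except with probability $2e^{-2n\beta^2}$. If $n$ is a sufficiently large multiple of $d^m$, this holds for all $\eta\in\mathcal G_d$ with probability at least $5/6$. For each $\eta$, we then pick a $\lambda\in\Lambda_0$ such that $\tilde\lambda$ is within $2\beta$ of the empirical law. Its robust norm is within $\epsilon'$ of $\|f-\eta\|_\cM$, as required.
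\end{proof}

\begin{remark}
  For the squared $L^2(\gamma_d)$-error, \cite{BK25} identifies the minimax order $\log d/\log n$ over a wide range of sample sizes. For $n=\lfloor d^\alpha\rfloor$ with non-integer $\alpha>1$, Theorem~\ref{thm: learning} gives the exact limit $\kappa/\sqrt{\lfloor\alpha\rfloor+1}$ of the best attainable accuracy, in every admissible robust norm. We make no claim about the computational cost of the estimator.
\end{remark}

\section{Shallow Networks and Linear Methods under Entropy Ambiguity}\label{sec: shallow}

Without ambiguity, every fixed accuracy is reached with polynomial size by a linear method, by \eqref{eq: poincare}, and by a network with one hidden layer, by Lemma~\ref{lem: polynomials}. Both statements fail over an entropy ball of any positive radius. In this section, let
\begin{equation*}
  f_n(x):=\cos(\|x\|-\sqrt n),\qquad x\in\R^n.
\end{equation*}

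\begin{theorem}\label{thm: shallow}
  There are absolute constants $a,\epsilon_1>0$ with the following property. Let $\cM$ be the entropy ball of radius $C>0$, let $d$ be sufficiently large, and let $N\le\exp(a\sqrt d)$.
  \begin{enumerate}
    \item[(i)] If $\eta(x)=\sum_{i=1}^Ng_i(\langle\omega_i,x\rangle)$ with unit vectors $\omega_i$ and arbitrary $g_i\in L^2(\gamma_1)$, then $\|f_d-\eta\|_\cM>\epsilon_1\min\{1,C\}$.
    \item[(ii)] For every linear space $V$ of Borel functions on $\R^d$ with $\dim V\le N$, there is an $f\in\Lip_d$ such that $\|f-\eta\|_\cM>\epsilon_1\min\{1,C\}$ for all $\eta\in V$.
  \end{enumerate}
\end{theorem}

We follow the mean of the approximant along a curve of Gaussian measures. This mean extends holomorphically, with a bound that prevents it from oscillating as fast as the mean of the target.

\begin{lemma}\label{lem: analytic}
  Let $a:=\pi/32$. There is an $\epsilon_1\in(0,1)$ such that, for all large $n$, no holomorphic function $U$ on the unit disc satisfies both $|U(s)|\le\exp(a\sqrt n)$ for complex $|s|\le1/2$ and
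  \begin{equation}\label{eq: tracking}
    \Bigl|U(s)-\int f_n(\sqrt{1+s}\,x)\dd\gamma_n(x)\Bigr|\le\epsilon_1(1+ns^2),\qquad s\in[-1/2,1/2].
  \end{equation}
\end{lemma}

\begin{proof}
  Fix a Schwartz function $\chi$ whose Fourier transform vanishes on $[-1/3,1/3]$ and which satisfies $\int\chi(t)\cos(t/2)\dd t=1$. Choose $\epsilon_1\in(0,1)$ with $\epsilon_1\int|\chi(t)|(1+t^2)\dd t<e^{-1/4}$.

  Suppose that such functions $U_n$ exist for infinitely many $n$, and set $F_n(z):=U_n(z/\sqrt n)$ for $|z|\le\rho:=\sqrt n/2$. On the upper half of this disc, $F_n(z)/(z+\mathrm i)^2$ is bounded by $2$ on the diameter and by $e^{2a\rho}$ on the arc. The harmonic measure of the arc is $\frac2\pi\arg\frac{\rho+z}{\rho-z}$, and its product with $\rho$ tends to $\frac4\pi\operatorname{Im}z$ locally uniformly. The lower half is symmetric. By the two-constants theorem and Montel's theorem, a subsequence of $(F_n)$ converges to an entire function $F$ with
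  \begin{equation*}
    |F(z)|\le2(1+|z|)^2\exp(|\operatorname{Im}z|/4).
  \end{equation*}
  By the Paley--Wiener--Schwartz theorem, the spectrum of $F$ lies in $[-1/4,1/4]$, and so $\int\chi F\dd t=0$.

  On the other hand, $(1+t/\sqrt n)^{1/2}\|x\|-\sqrt n$ converges in law to $Z/\sqrt2+t/2$ by the central limit theorem. Thus \eqref{eq: tracking} gives $|F(t)-e^{-1/4}\cos(t/2)|\le\epsilon_1(1+t^2)$ for $t\in\R$. Integrating against $\chi$ contradicts the choice of $\epsilon_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: shallow}]
  Let $\nu$ be a probability measure. By convexity of the entropy, the mixture of $\nu$ and $\gamma_d$ that gives $\nu$ the weight $\min\{1,C/H(\nu\mid\gamma_d)\}$ lies in $\cM_d$. Hence
  \begin{equation}\label{eq: mixture}
    \|g\|_{L^1(\nu)}\le\bigl(1+H(\nu\mid\gamma_d)/C\bigr)\|g\|_\cM.
  \end{equation}
  If $\|g\|_\cM\le1$, the choice $\nu=\gamma_d(\,\cdot\mid|g|>t)$ gives $\gamma_d(|g|>t)\le e^{C-Ct}$. Therefore every $\eta$ within robust distance $1$ of a function bounded by $1$ satisfies $\|\eta\|_2\le K$, where $K$ depends only on $C$. In both parts, we assume that the claim fails and construct a function $U$ that satisfies \eqref{eq: tracking} for some $n\ge\lfloor d/2\rfloor$, together with $|U(s)|\le2K\sqrt N$ for $|s|\le1/2$. For large $d$, this contradicts Lemma~\ref{lem: analytic}.

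  (i) Take $n=d$ and $U(s):=\int\eta(\sqrt{1+s}\,x)\dd\gamma_d(x)$ for $s\in(-1,1)$. The centred Gaussian measure with covariance $(1+s)\mathrm{Id}$ has relative entropy $\frac d2(s-\log(1+s))\le ds^2$ for $|s|\le1/2$. So \eqref{eq: tracking} follows from \eqref{eq: mixture}. Expand $g_i=\sum_kc_{i,k}\He_k$. The density of $\sqrt{1+s}\,Z$ with respect to $\gamma_1$ lies in $L^2(\gamma_1)$, and $\E\He_{2l}(\sqrt{1+s}\,Z)=(2l-1)!!\,s^l$. Hence
  \begin{equation*}
    U(s)=\sum_{l\ge0}(2l-1)!!\,\operatorname{tr}(M_l)\,s^l,\qquad M_l:=\sum_{i=1}^Nc_{i,2l}\,\omega_i^{\otimes l}(\omega_i^{\otimes l})^\top.
  \end{equation*}
  As a tensor, $M_l$ is symmetric and $I_{2l}(M_l)=\Pi_{2l}\eta$, so that $\|M_l\|\le K/\sqrt{(2l)!}$. As a matrix, it has rank at most $N$, so that $|\operatorname{tr}M_l|\le\sqrt N\|M_l\|$. Since $(2l-1)!!\le\sqrt{(2l)!}$, all coefficients of the series are bounded by $K\sqrt N$. This gives the holomorphic extension and the required bound.

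  (ii) By the first paragraph, we may assume that $V\subset L^2(\gamma_d)$. Let $n:=\lfloor d/2\rfloor$, and let $x',x''\in\R^n$ be two disjoint blocks of coordinates of $x$. For an orthogonal $n\times n$ matrix $O$, put
  \begin{equation*}
    f^O(x):=f_n\Bigl(\frac{x'+Ox''}{\sqrt2}\Bigr),\qquad p_{l,O}(x):=\sum_{|\alpha|=l}h_\alpha(x')h_\alpha(Ox''),
  \end{equation*}
  where $(h_\alpha)$ is the orthonormal Hermite basis of $L^2(\gamma_n)$. Then $f^O\in\Lip_d$. By Mehler's formula, $\sum_ls^lp_{l,O}$ converges in $L^2(\gamma_d)$ for $|s|<1$. For real $s$, it is the density of the Gaussian measure under which $x'$ and $Ox''$ are standard with cross-covariance $s\,\mathrm{Id}$. This measure has relative entropy $-\frac n2\log(1-s^2)\le ns^2$ for $|s|\le1/2$, and under it $(x'+Ox'')/\sqrt2$ has covariance $(1+s)\mathrm{Id}$.

  The representation $\pi_l$ of the orthogonal group on the $l$-th chaos of $\R^n$ is a sum of pairwise inequivalent, absolutely irreducible representations, namely the spherical harmonics of degrees $l,l-2,\dots$. For a unit vector $e\in L^2(\gamma_d)$ we have $\E[ep_{l,O}]=\operatorname{tr}(A\pi_l(O))$ with a matrix $A$ of Euclidean norm at most $1$. Schur's orthogonality relations thus give $\E_O(\E[ep_{l,O}])^2\le1$ for Haar distributed $O$. Summing over an orthonormal basis of $V$ yields $\E_O\|\Pi_Vp_{l,O}\|_2^2\le N$, where $\Pi_V$ is the orthogonal projection onto $V$. Hence there is an $O$ with $\sum_l2^{-l}\|\Pi_Vp_{l,O}\|_2\le2\sqrt N$. If $\eta\in V$ satisfies $\|f^O-\eta\|_\cM\le\epsilon_1\min\{1,C\}$, then $U(s):=\sum_ls^l\,\E[\eta p_{l,O}]$ has the required properties, again by \eqref{eq: mixture}.
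\end{proof}

\begin{remark}
  Many separations between one and two hidden layers are known, see \cite{ES16,SRV25,BGO26,Dep26}, including some for Lipschitz targets at constant accuracy. Bounding the rank of a flattened tensor is classical, and so is averaging over targets to defeat linear methods, see \cite{Bar93,HSSV21}. The role of Theorem~\ref{thm: shallow} is to show that an arbitrarily small entropy ambiguity around $\gamma_d$ already produces such a separation. In particular, the assumption $L\ge3$ is necessary for \eqref{eq: staircase}.
\end{remark}

\appendix
\section{Essentials on Gaussian Spaces}\label{sec: appendix}

The facts listed before Proposition~\ref{prop: decomposition} are standard, see \cite{Led01,NP12}. If $f\in\Lip_d$ has median $\operatorname{med}f$, then the isoperimetric inequality of Borell \cite{Bor75} and Sudakov and Tsirelson \cite{ST78}, and Gaussian concentration, give
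\begin{equation}\label{eq: isoperimetry}
  \gamma_d(|f-\operatorname{med}f|>t)\le\tau(t),\qquad\gamma_d(f\le\E f-t)\le e^{-t^2/2},\qquad t\ge0.
\end{equation}
The space $L^2(\gamma_d)$ is the orthogonal sum of the $\cH_k$, with projections $\Pi_k$. For Lipschitz functions and for polynomials,
\begin{equation}\label{eq: poincare}
  \E\|\nabla f\|^2=\sum_{k\ge1}k\|\Pi_kf\|_2^2.
\end{equation}
For such $f$, for smooth vector fields $V$ that grow polynomially together with their first derivatives, and for $Q\in\cH_k$,
\begin{equation}\label{eq: ibp}
  \E\langle\nabla f,V\rangle=\E\bigl[f(\langle x,V\rangle-\operatorname{div}V)\bigr],\qquad\langle x,\nabla Q\rangle-\Delta Q=kQ.
\end{equation}
By hypercontractivity, polynomials $P$ of degree at most $k$ satisfy $\|P\|_4\le3^{k/2}\|P\|_2$.

Let $\He_k$ be the monic Hermite polynomial of degree $k$. There is a linear surjection $I_k\colon(\R^d)^{\otimes k}\to\cH_k$, unchanged under symmetrization of its argument, with $I_k(\omega^{\otimes k})=\He_k(\langle\omega,x\rangle)$ for unit vectors $\omega$. It satisfies $\|I_k(q)\|_2\le\sqrt{k!}\,\|q\|$, and $\E[I_k(q)I_k(q')]=k!\langle q,q'\rangle$ if $q$ is symmetric. The product formula gives $\Pi_{i+j}(I_i(a)I_j(b))=I_{i+j}(a\otimes b)$ and, for symmetric $q,q'$ and $1\le l\le k$,
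\begin{equation}\label{eq: product}
  \langle\nabla I_k(q),\nabla I_l(q')\rangle=kl\sum_{s=1}^l(s-1)!\binom{k-1}{s-1}\binom{l-1}{s-1}I_{k+l-2s}(q\otimes_sq'),
\end{equation}
where $\otimes_s$ denotes the contraction of $s$ indices.

The next statement is a limiting form of the decomposition of De and Servedio \cite{DS14}; closely related versions appear in \cite{Kan17,HMP24,Jon26}. Its third part is the central limit argument of Nualart and Ortiz-Latorre \cite{NO08}. We include a proof of the form that we need.

\begin{proposition}\label{prop: decomposition}
  Let $f_n\in\Lip_{d_n}$ with $\E f_n=0$, let $\beta>0$, and let $\lim$ denote the limit along a free ultrafilter on $\N$. There are $r\in\N$, degrees $k_1,\dots,k_r\in\N$, a polynomial $R$ on $\R^r$, and $Q_n=(Q_n^1,\dots,Q_n^r)$ with $Q_n^i\in\cH_{k_i}\subset L^2(\gamma_{d_n})$ and $\|Q_n^i\|_2\le1$, such that:
  \begin{enumerate}
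    \item[(i)] $\lim\|f_n-R(Q_n)\|_2\le\beta$;
    \item[(ii)] $\lim\|\langle\nabla Q_n^i,\nabla Q_n^j\rangle-k_i\mathbf 1_{\{i=j\}}\|_2=0$ for all $i,j$;
    \item[(iii)] $\lim\E h(Q_n)=\int h\dd\gamma_r$ for every continuous function $h$ of polynomial growth.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $\mathbf H_k$ be the Hilbert space ultraproduct of the spaces $\cH_k\subset L^2(\gamma_{d_n})$. It consists of the $L^2$-bounded sequences modulo null sequences, with inner product $\lim\E[P_nP_n']$. Put $\mathbf A_k:=\mathbf H_0\oplus\dots\oplus\mathbf H_k$. By hypercontractivity, multiplication is well defined and continuous from $\mathbf A_i\times\mathbf A_j$ to $\mathbf A_{i+j}$. For $k\ge1$, let $\mathbf P_k$ be the orthogonal complement in $\mathbf H_k$ of all $\Pi_k(AB)$ with $A\in\mathbf H_i$, $B\in\mathbf H_{k-i}$ and $0<i<k$. Let $\mathbf B$ be the algebra generated by $1$ and all $\mathbf P_k$.

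  (i) We claim that $\mathbf B\cap\mathbf A_k$ is dense in $\mathbf A_k$. This is clear for $k=0$. If it holds in all degrees below $k$, then the closure of $\mathbf B\cap\mathbf A_k$ contains $\mathbf A_{k-1}$ and, by continuity of multiplication, all products $AB$ as above. It therefore contains all $\Pi_k(AB)$. As it also contains $\mathbf P_k$, the claim follows.

  By \eqref{eq: poincare}, we have $\|f_n-\sum_{l\le k}\Pi_lf_n\|_2\le\beta/2$ for some $k$ independent of $n$. By the claim, the truncated sequence is within $\beta/2$ of a polynomial $R$ in finitely many elements $Q^i\in\mathbf P_{k_i}$. Applying the Gram--Schmidt procedure in each degree and changing $R$ accordingly, we may take these elements orthonormal. We choose representatives with $\|Q_n^i\|_2\le1$.

  (ii) Assume that $k:=k_i\ge l:=k_j$, and write $Q_n^i=I_k(q_n)$ and $Q_n^j=I_l(q_n')$ with symmetric tensors. For $0<s<k$, let $\rho_{n,s}$ be the operator norm of $q_n$ viewed as a $d_n^s\times d_n^{k-s}$ matrix. Choose unit tensors $a_n,b_n$ with $\rho_{n,s}=\langle q_n,a_n\otimes b_n\rangle$. Since $Q^i\in\mathbf P_k$,
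  \begin{equation*}
    \lim k!\,\rho_{n,s}=\lim\E\bigl[Q_n^i\,I_s(a_n)I_{k-s}(b_n)\bigr]=0.
  \end{equation*}
  As $\|q_n\otimes_sq_n'\|\le\rho_{n,s}\|q_n'\|$, every term of \eqref{eq: product} with $s<k$ tends to zero in $L^2$. The term $s=k$ occurs only if $l=k$, and it then equals $k\,\E[Q_n^iQ_n^j]$. This proves (ii).

  (iii) For a polynomial $h$, the identities \eqref{eq: ibp} give
  \begin{equation*}
    k_i\,\E[Q_n^ih(Q_n)]=\sum_{j=1}^r\E\bigl[\partial_jh(Q_n)\langle\nabla Q_n^i,\nabla Q_n^j\rangle\bigr].
  \end{equation*}
  Every moment of $Q_n$ is bounded in $n$ by hypercontractivity. Thus (ii) implies $\lim\E[Q_n^ih(Q_n)]=\lim\E[\partial_ih(Q_n)]$, which is the recursion that determines the moments of $\gamma_r$. The laws of $Q_n$ are tight, so they converge along the ultrafilter. The limit has the moments of $\gamma_r$ and hence equals $\gamma_r$. Uniform integrability now gives (iii).
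\end{proof}

\end{document}
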